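\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\sd}{\mathsf d}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}

\title{The Group Size Threshold of Image Inpainting\\ via Low Rank Patch Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Choi, Li and Yin proved that minimizing the sum of the nuclear norms of grouped patch matrices restores an $N\times N$ image from random pixels, provided that the patches are comparable in size to the image. We ask how many similar patches a group must contain if the patch size $n\times n$ and the sampling rate $p$ stay fixed while $N$ grows. A positive fraction of the patches then contain no sample. Let $s$ be the product of the coherence and the average rank of the groups, and let $p\ge Cs\log^2(2s)/n^2$. We show that the worst-case critical group size is $\exp(\Theta(\sqrt{\log N}))$ for $2\le s\le n/2$, and a power of $N$ for $s\ge2n$. More precisely, for groups of $N_p$ patches, with $N_p$ above a bound independent of $N$, the critical sampling rate in the first case is
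\[
\frac{s}{n^2}\Big(1+\frac{\log N}{\log N_p+s^{-1/2}\log^2N_p}\Big),
\]
up to absolute constants and a factor $\log^2(2s)$ on the first term. Under noise, the mean absolute error is bounded independently of $N$. The only assumption on the image is standard incoherence.
\end{abstract}

\section{Introduction}
Nonlocal methods restore an image by collecting patches that resemble each other and processing them together. A common way of doing so is to stack each collection into a matrix and penalize its nuclear norm \cite{Gu,Ji}. The patch size is normally a fixed parameter of the method. What a larger image offers is a larger supply of similar patches.

Cai, Choi, Li and Yin \cite{CCLY} gave a restoration guarantee for this approach. Let $\cH_k(z)$ be the $n^2\times N_p$ matrix formed by the $k$th group of $n\times n$ patches of an $N\times N$ image $z$. Given the values of the true image $z^*$ on a random set $\Lambda$, they consider
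\begin{equation}\label{P0}
\min_z\ F(z):=\sum_{k=1}^K\|\cH_k(z)\|_*\quad\text{subject to}\quad z_\Lambda=z^*_\Lambda .
\end{equation}
They prove that $O(s\log^2N)$ samples suffice, where $s$ is the coherence times the average rank. Their theorem assumes that $n$ is a fixed fraction of $N$.

We study the opposite regime, in which $n$ and the sampling rate $p$ do not depend on $N$. Now a fraction $(1-p)^{n^2}$ of the columns are expected to be entirely unobserved, and $\Lambda$ has holes of side about $\sqrt{\log N}$, much wider than a patch. Ordinary matrix completion is impossible. Our goal is to decide whether \eqref{P0} can nevertheless be exact, and how large the groups must be for that to happen. We prove that it can, and we determine the logarithm of the critical group size up to an absolute constant.

\subsection{Key observation and overview of related works}
The observation behind our results is that incoherence, for overlapping patches, is a unique continuation property. A corner of a patch is a stable linear function of the rest of the patch, so the values in a hole can be deduced from its boundary. For a hole of side $L$ this may amplify errors by $e^{cL}$. A dual certificate for \eqref{P0} can afford a few large columns, because the spectral norm constrains only an average over the $N_p$ columns of a group. Thus holes of side about $\log N_p$ are harmless. Comparing this with $\sqrt{\log N}$ suggests the threshold. To obtain the right dependence on $s$, we have to treat all sampling patterns that cause large amplification, and the most likely of these need not be solid holes.

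The closest earlier results are the following.
\begin{itemize}
\item \emph{Patch matrix completion.} The model and the incoherence condition are those of \cite{CCLY}. The proof there gives a constant proportional to $(N/n)^4$, so for fixed $n$ it asks for more samples than there are pixels.

\item \emph{Hankel and convolution matrices.} These correspond to $K=1$. Chen and Chi \cite{CC} gave a guarantee with a factor $\log^4N$. Ye, Kim, Jin and Lee \cite[Theorem II.2]{Ye} need $p\gtrsim s\log^2N/d$ for wrap-around Hankel matrices with window length $d$. Liu and Zhang \cite{LZ} allow arbitrary masks under a condition on the number of missing entries. The recent guarantee of Zhou, Zhang, Qin and Huang \cite[Theorem 4.1]{Zhou}, for reflective boundaries and rank $r$, needs $p\gtrsim r\log^2N/n^2$. None of these allows a fixed $p<1$ and a fixed window as $N\to\infty$.

\item \emph{Unstructured matrices.} Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently reduced the logarithmic loss of nuclear norm completion to one factor. For an $n^2\times N_p$ matrix with $N_p\ge n^2$, the condition in \cite{Hariri} is $p\gtrsim s\log N_p/n^2$. Without structure a logarithm is unavoidable, since every column must be sampled \cite{CT}. With overlapping patches, our bound \emph{decreases} in $N_p$.
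\end{itemize}

We use the dual certificate method of \cite{CR}, in the inexact form and with the sample splitting of \cite{Gross}. The competition between rare holes and the instability they cause is familiar from Lifshitz tails \cite{Sz} and from Kalman filtering with lost observations \cite{Sin}. Lemma~\ref{lem:sampling} follows a spectral potential through rank one updates, an idea we take from \cite{BSS}.

\subsection{Organization and notation of paper}
Section~\ref{sec:main} states the model and the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:end} lists what remains open.

We write $[n]=\{0,\dots,n-1\}$ and $Q=[n]^2$. Images are real functions on the torus $\Omega=(\ZZ/N\ZZ)^2$. The patch of $z$ at position $l$ is $R_lz=(z(l+i))_{i\in Q}$. The restriction of $z$ to a set $S$, extended by zero when necessary, is $z_S$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A random set \emph{has rate} $p$ if it contains each point independently with probability $p$. Logarithms are natural, and $C,c$ are positive absolute constants that may change between occurrences.

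\section{Model and main results}\label{sec:main}
Let $n\ge2$. As in \cite{CCLY}, the groups $\Omega_1,\dots,\Omega_K\subseteq\Omega$ have $N_p$ elements each and are fixed before sampling. Put $\cH_k(z)=(R_lz)_{l\in\Omega_k}$, and let $\cH_k(z^*)=U_k\Sigma_kV_k^T$ be a compact SVD. The set $\Lambda$ has rate $p$, and $m=pN^2$. For noisy data $y$ with $\|z^*_\Lambda-y\|\le\sqrt m\,\delta$, we solve
\begin{equation}\label{P1}
\min_z\ F(z)\quad\text{subject to}\quad\|z_\Lambda-y\|\le\sqrt m\,\delta .
\end{equation}

\begin{assump}\label{ass}
There are $M\ge1$ and $s\in[1,n^2]$ with the following properties.
\begin{enumerate}
\item[(a)] Every position $l\in\Omega$ belongs to at least one and at most $M$ groups.
\item[(b)] For all $k,i,l$, we have $\|U_k^Te_i\|^2\le s/n^2$ and $\|V_k^Te_l\|^2\le s/N_p$.
\end{enumerate}
\end{assump}

\begin{rmk}
Condition (b) is the incoherence condition of \cite{CCLY}, with $s=\nu r/K$ in their notation. It implies that each $\cH_k(z^*)$ has rank at most $s$. Condition (a) supplies the overlap. Nothing is assumed about the singular values or about where the patches of a group lie.
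\end{rmk}

The results are expressed through the function
\[
\phi(t)=\begin{cases}t+t^2/\sqrt s,&s\le n/2,\\ t,&s>n/2.\end{cases}
\]

\begin{thm}\label{thm:upper}
There is an absolute constant $C_0$ such that the following holds. Suppose that Assumption~\ref{ass} is satisfied, that $\log N_p\ge C_0(\log n+\log^2(2Ms))$, and that
\begin{equation}\label{rate}
1\ge p\ge C_0\frac{s}{n^2}\Big(\log^2(2Ms)+\frac{\log N}{\phi(\log N_p)}\Big).
\end{equation}
Then, with probability at least $1-N^{-10}$,
\begin{enumerate}
\item $z^*$ is the only minimizer of \eqref{P0};
\item every minimizer $z$ of \eqref{P1} satisfies $N^{-2}\|z-z^*\|_1\le42Mn^2\delta$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
There are absolute constants $C,c>0$ such that the following holds. Let $N$ and $N_p$ be powers of two with $n^C\le N_p\le N$, let $s\in[2,n/2]\cup[2n,n^2]$, and let
\[
p\le\min\Big\{\frac12,\ c\,\frac{s}{n^2}\Big(1+\frac{\log N}{\phi(\log N_p)}\Big)\Big\}.
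\]
Then there are an image $z^*$ and groups satisfying Assumption~\ref{ass} with $M=1$, each group consisting of identical patches, such that with probability at least $9/10$ the image $z^*$ is not a minimizer of \eqref{P0}.
\end{thm}

Solving the two inequalities for $N_p$ answers our question.

\begin{cor}
Let $M=1$, and fix $n,s,p$ with $2C_0s\log^2(2s)/n^2\le p\le1/2$. Put
\[
t_*=\sqrt{\frac{s^{3/2}\log N}{pn^2}}\quad\text{if }2\le s\le n/2,\qquad\qquad t_*=\frac{s\log N}{pn^2}\quad\text{if }s\ge2n .
\]
Let $N,N_p$ be powers of two, with $N$ sufficiently large. If $\log N_p\ge Ct_*$, each image satisfying Assumption~\ref{ass} is restored exactly with probability at least $1-N^{-10}$. If $C\log n\le\log N_p\le ct_*$, then \eqref{P0} fails with probability at least $9/10$ for some such image and grouping.
\end{cor}

We add three comments. First, if $N_p\ge N^{c}$, the last term of \eqref{rate} is bounded. In particular, for the single wrap-around Hankel matrix ($K=M=1$, $N_p=N^2$) the rate $p\ge Cs\log^2(2s)/n^2$ suffices for all large $N$.

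Secondly, the noise bound does not involve $N$, $N_p$ or $K$. The bound in \cite{CCLY}, which is for the stronger root mean square error, is of order $(MK\max\{n^2,N_p\})^{1/2}\delta$. This is at least $N\delta$ under Assumption~\ref{ass}(a).

Finally, Theorem~\ref{thm:upper} complements the theorem of \cite{CCLY} and does not contain it, since it needs $N_p\ge n^{C_0}$ and periodic boundaries. Its constants are large. Theorem~\ref{thm:lower} concerns the program \eqref{P0}, not all estimators.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Put
\[
\mu=s/n^2,\qquad\rho=p/2,\qquad\theta=\rho/\mu,\qquad\Pi_k=U_kU_k^T .
\]
By \eqref{rate}, $\theta\ge C\log(2s)$ with $C$ as large as we wish, and $\mu\le1/\theta\le1/16$. We may assume that $\Lambda\supseteq\Lambda'\cup\Lambda''$, where $\Lambda'$ and $\Lambda''$ are independent and have rate $\rho$. Let $P_l$ and $P_l''$ be the coordinate projections of $\RR^Q$ onto $\{i:l+i\in\Lambda'\}$ and $\{i:l+i\in\Lambda''\}$.

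We use three standard inequalities.
\begin{itemize}
\item \emph{Matrix Chernoff} \cite{Tropp}. If independent $r\times r$ matrices satisfy $0\preceq X_i\preceq\mu I$ and $\sum\EE X_i=\rho I$, then $\PP(\lambda_{\min}(\sum X_i)\le\rho/2)\le re^{-\rho/(8\mu)}$.
\item \emph{Harris} \cite{Harris}. Two increasing functions of independent Bernoulli variables are nonnegatively correlated.
\item \emph{Hoeffding with dependence} \cite[Theorem 2.1]{Janson}. If $N_p$ variables bounded in modulus by $b$ have a dependency graph of degree less than $\chi$, their average differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-N_p\varepsilon^2/(2\chi b^2))$.
\end{itemize}

A pair $(k,l)$ with $l\in\Omega_k$ is \emph{good} if $U_k^TP_lU_k\succeq(\rho/2)I$, and \emph{bad} otherwise. By the matrix Chernoff inequality,
\begin{equation}\label{bad}
\PP((k,l)\text{ is bad})\le se^{-\theta/8}\le e^{-\theta/16}.
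\end{equation}
For each position $l$ fix a group $k(l)$ containing it, and call the patch at $l$ good if $(k(l),l)$ is good. For an image $h$, define
\[
\bar h_l=(I-\Pi_{k(l)})R_lh,\qquad d_l(h)^2=\|\bar h_l\|^2+\mu^{-1}\|P_l\bar h_l\|^2 .
\]
If $h_{\Lambda'}=0$, then $P_l\Pi_{k(l)}R_lh=-P_l\bar h_l$. Consequently
\begin{equation}\label{good}
\|R_lh\|\le d_l(h)\qquad\text{if $h_{\Lambda'}=0$ and the patch at $l$ is good.}
\end{equation}

\medskip
\noindent\emph{Some facts about overlapping patches.}
We need a substitute for \eqref{good} at bad patches. The first lemma turns incoherence into a recurrence with small coefficients.

\begin{lem}\label{lem:elim}
Let $\Pi=\Pi_k$, and let $J\subset Q$ satisfy $\mu|J|\le1/2$. There is a matrix $L$, whose rows have squared norm at most $2\mu$, such that $\|x_J-Lx_{Q\setminus J}\|\le2\|(I-\Pi)x\|$ for all $x\in\RR^Q$.
\end{lem}
\begin{proof}
We have $\|\Pi_{JJ}\|\le\operatorname{tr}\Pi_{JJ}\le1/2$. Take $L=(I-\Pi_{JJ})^{-1}\Pi_{J,Q\setminus J}$. Then $x_J-Lx_{Q\setminus J}=(I-\Pi_{JJ})^{-1}((I-\Pi)x)_J$. Since $\Pi^2=\Pi$, we also have $LL^T=\Pi_{JJ}(I-\Pi_{JJ})^{-1}\preceq2\Pi_{JJ}$.
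\end{proof}

The next lemma shows that random samples stabilize any such recurrence, with an exponential tail for the logarithm of the amplification.

\begin{lem}\label{lem:sampling}
Let $\cX\subseteq\Omega$ and $D\ge\max\{2,\mu|\cX|\}$. Let $\VV\subseteq\RR^\cX$ be a fixed subspace whose orthogonal projector has diagonal entries at most $\mu$. Let $T=I-L$ be a fixed matrix on $\RR^\cX$, where $L$ is strictly triangular for some ordering of $\cX$ and has rows of squared norm at most $2\mu$. Then $\|T\|\le3\sqrt D$. Moreover, for $t\ge400\log^2D$, with probability at least $1-e^{-c\theta t}$,
\begin{equation}\label{stab}
\|f\|^2\le e^t\big(\|Tf\|^2+\mu^{-1}\|f_{\Lambda'\cap\cX}\|^2\big)\qquad\text{for all }f\in\VV .
\end{equation}
\end{lem}
\begin{proof}
We have $\|T\|\le1+\fro L\le3\sqrt D$ and $\dim\VV\le D$. Give the pixels independent Poisson clocks of rate $\mu$, and reveal a pixel when its clock first rings. At time $\theta$ the revealed set has rate at most $\rho$, so it suffices to prove \eqref{stab} for this set. At each time let $A$ be the operator on $\VV$ with quadratic form
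\[
\langle f,Af\rangle=\|Tf\|^2+\mu^{-1}\sum_{x\text{ revealed}}f(x)^2 .
\]
Revealing $x$ adds $\mu^{-1}u_xu_x^T$ to $A$, where $u_x$ is the projection of $e_x$ onto $\VV$ and $\|u_x\|^2\le\mu$.

\emph{Step 1: small eigenvalues occupy many pixels.} Let $\Delta\ge32\log D$. Suppose that $A$ has $k$ orthonormal eigenvectors with eigenvalues at most $e^{-2\Delta}$. Let $\Pi$ be the projector onto their span, and put
\[
S=\{x\in\cX:\Pi_{xx}\ge\mu e^{-\Delta/2}\}.
\]
A unit vector $f$ in the span has $f(x)^2\le\mu e^{-2\Delta}$ at every revealed pixel, so $S$ contains no revealed pixel. Also $\|f_{\cX\setminus S}\|^2\le De^{-\Delta/2}$. Hence $\|f_S\|\ge1/2$, and
\[
\|T_{SS}f_S\|\le e^{-\Delta}+3De^{-\Delta/4}\le8De^{-\Delta/4}\|f_S\|\le e^{-\Delta/8}\|f_S\| .
\]
So at least $k$ of the singular values $\sigma_i$ of $T_{SS}$ satisfy $\sigma_i^2\le e^{-\Delta/4}$. On the other hand, $\det T_{SS}=1$ and $\fro{T_{SS}}^2\le(1+2\mu)|S|$, which give
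\[
\sum_i(\sigma_i^2-1-\log\sigma_i^2)\le2\mu|S| .
\]
All terms are nonnegative, and $k$ of them are at least $\Delta/4-1\ge\Delta/8$. Therefore $\mu|S|\ge k\Delta/16$.

\emph{Step 2: one round.} Suppose that at some time $A$ has fewer than $2k$ eigenvalues in $[0,\varepsilon]$, where $\varepsilon\le1$. Put $\varepsilon_1=\varepsilon e^{-\Delta}$ and $\varepsilon_2=\varepsilon e^{-2\Delta}$, and run the clocks for a further time $\theta'\ge256/\Delta$. We claim that afterwards $A$ has fewer than $k$ eigenvalues in $[0,\varepsilon_2]$, except with probability $e^{-k\Delta\theta'/128}$.

The potential
\[
\Phi=\log\det(A+\varepsilon_1I)-\log\det(A+\varepsilon_2I)
\]
is nonnegative and nonincreasing in time. Initially $\Phi\le(2k-1)\Delta+De^{-\Delta}\le2k\Delta$. As long as $A$ has $k$ eigenvalues in $[0,\varepsilon_2]$, Step 1 provides a set $S$ determined by the past. Revealing $x\in S$ lowers $\Phi$ by
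\[
\log\frac{1+\mu^{-1}u_x^T(A+\varepsilon_2I)^{-1}u_x}{1+\mu^{-1}u_x^T(A+\varepsilon_1I)^{-1}u_x}
\ge\log\frac{e^{-\Delta/2}/(2\varepsilon_2)}{2/\varepsilon_1}=\frac\Delta2-\log4\ge\frac\Delta4 .
\]
This can happen at most $8k$ times, and it happens at rate $\mu|S|\ge k\Delta/16$ until the round succeeds. The failure probability is thus at most the probability that a Poisson variable of mean $\lambda=k\Delta\theta'/16\ge16k$ is at most $8k$. This is at most $e^{-\lambda/8}$.

\emph{Step 3: the schedule.} Let $j_0=\lfloor\log_2D\rfloor$ and
\[
\pi_j=\frac1{2(j_0+1)}+\frac{2^{-j/4}}{13},\qquad0\le j\le j_0 .
\]
Then $\sum_j\pi_j\le1$ and $\pi_j\ge1/(6\log D)$. Start with $\varepsilon=1$, and run rounds $j=j_0,\dots,0$ with $k=2^j$, $\Delta=\pi_jt/2$ and $\theta'=\pi_j\theta$. Each round takes as its $\varepsilon$ the $\varepsilon_2$ of the previous one. The conditions $\Delta\ge32\log D$ and $\theta'\Delta\ge256$ hold, and the first round applies because $\dim\VV<2^{j_0+1}$. If all rounds succeed, $A$ has no eigenvalue in $[0,e^{-t}]$ at time $\theta$. The total failure probability is at most $\sum_j\exp(-c2^{j/2}\theta t)\le e^{-c'\theta t}$.
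\end{proof}

We apply this lemma on a grid whose size depends on $s$ and not on $n$. Put
\[
q=\min\{n,\lceil8s\rceil\},\qquad\alpha_i=\lfloor in/q\rfloor,\qquad a=\lceil n/q\rceil\le2n/q .
\]
Then $q\le9s$, and either $a=1$ or $a\le n/(4s)$. Therefore
\begin{equation}\label{small}
a\sqrt\mu\le1/4,\qquad\text{and}\qquad\mu na\le1/2\ \text{ if }s\le n/2 .
\end{equation}
For $j\in\ZZ^2$ write $\alpha_j=(\alpha_{j_1},\alpha_{j_2})$. For an integer $t\ge1$ let $\cL_t=\{\alpha_j:\|j\|_\infty\le2tq\}$, so that $|\cL_t|\le(45st)^2$. Let $\cE_t(l)$ be the event that
\[
\|R_lh\|^2\le e^{50t}\sum_{l'\in l+\cL_t}d_{l'}(h)^2\qquad\text{for all $h$ with }h_{\Lambda'}=0 .
\]
This event is increasing in $\Lambda'$, and it depends only on the samples within $\ell_\infty$ distance $(2t+1)n$ of $l$.

\begin{lem}[Local continuation]\label{lem:local}
There is an absolute constant $C_1\ge1$ such that $\PP(\cE_t(l))\ge1-e^{-c\theta\phi(t)}$ for every integer $t$ with $C_1\log^2(2s)\le t\le N/(5n)$.
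\end{lem}
\begin{proof}
Take $l=0$. Let $h_{\Lambda'}=0$ and $\sd^2=\sum_{l'\in\cL_t}d_{l'}(h)^2$. Put $D=25st^2$. For large $C_1$ we have $t\ge400\log^2D$, $66D\le e^t$ and $q^2\le e^t$.

The \emph{tiles} are the disjoint patches $nj+Q$ with $\|j\|_\infty\le2t$. They are good or bad independently. Two tiles \emph{touch} if their indices are at $\ell_\infty$ distance one. The \emph{blocks} are the sets
\[
Q_j=[\alpha_{j_1},\alpha_{j_1+1})\times[\alpha_{j_2},\alpha_{j_2+1}) .
\]
They have sides at most $a$ and refine the tiles. The patch at $\alpha_j$ is the union of the blocks $Q_{j+i}$, $i\in[q]^2$.

\emph{Step 1: recurrences on squares and strips.} We consider two kinds of regions $\cX$, each divided into \emph{cells}.
\begin{itemize}
\item The \emph{square} is the union of all tiles. Its cells are the blocks, and its \emph{end tiles} are those with $\|j\|_\infty=2t$.
\item If $s\le n/2$, a \emph{strip} is one column or one row of tiles. The cells of a column are its rows of blocks, and the cells of a row are its columns of blocks. Its end tiles are the first and the last.
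\end{itemize}
By \eqref{small}, every cell $J$ has $\mu|J|\le1/2$. If the patch with the same lower left corner as $J$ lies in $\cX$, define the rows of $L$ indexed by $J$ by applying Lemma~\ref{lem:elim} to that patch and its chosen group. Otherwise set these rows to zero; this happens only inside end tiles. A row of $L$ involves only other cells lying above or to the right, so $L$ is strictly triangular. Let $T=I-L$. Distinct cells use distinct patches with positions in $\cL_t$, so the rows of the first type contribute at most $4\sd^2$ to $\|Th_\cX\|^2$.

Let $\VV$ be the direct sum, over the tiles $l'+Q$ of $\cX$, of the ranges of $\Pi_{k(l')}$. Call $\cX$ \emph{stable} if \eqref{stab} holds. By Lemma~\ref{lem:sampling}, this has probability at least $1-e^{-c\theta t}$.

Suppose that $\cX$ is stable. Let $\cC$ be a union of tiles of $\cX$ containing no end tile, and let $\partial\cC$ be the union of the other tiles of $\cX$ that touch it. We claim that
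\begin{equation}\label{cut}
\|h_\cC\|^2\le e^{2t}\sd^2\qquad\text{if all tiles of $\partial\cC$ are good.}
\end{equation}
Indeed, $\|h_{\partial\cC}\|\le\sd$ by \eqref{good}. A patch in $\cX$ that meets $\cC$ lies in $\cC\cup\partial\cC$. So each entry of $Th_\cC$ either vanishes, or belongs to a row of the first type and equals the same entry of $Th_\cX-Th_{\partial\cC}$. Hence $\|Th_\cC\|\le(2+\|T\|)\sd$. Let $f$ be the projection of $h_\cC$ onto $\VV$. The definition of $d_{l'}$ gives
\[
\|h_\cC-f\|^2+\mu^{-1}\|f_{\Lambda'\cap\cX}\|^2\le\sd^2 .
\]
Thus $\|Tf\|\le(2+2\|T\|)\sd\le8\sqrt D\,\sd$, and \eqref{stab} yields $\|h_\cC\|^2\le66De^t\sd^2$. This proves \eqref{cut}.

\emph{Step 2: the linear exponent.} In the square, let $\cC$ consist of the central tile and all tiles joined to it by a chain of touching bad tiles. All tiles of $\partial\cC$ are good. If $\cC$ contains an end tile, there is a chain of $2t$ distinct bad tiles starting next to the centre. By \eqref{bad}, this has probability at most $(8e^{-\theta/16})^{2t}$. So \eqref{cut} gives $\PP(\cE_t(0))\ge1-e^{-c\theta t}$. This proves the lemma if $s>n/2$ or $t\le\sqrt s$.

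\emph{Step 3: the quadratic exponent.} Let $s\le n/2$ and $t>\sqrt s$. Put $b=\lceil t/\sqrt s\rceil\le\min\{t,2t/\sqrt s\}$. Call a strip \emph{sound} if it is stable and has two good tiles whose indices along the strip lie in $[-t,-1]$ and in $[t,2t-1]$ respectively. A strip is unsound with probability at most $e^{-c\theta t}$, and parallel strips are independent. Hence, except with probability
\[
2e^{-c\theta tb}\le e^{-c'\theta\phi(t)},
\]
some column with index in $[b]$ is sound, and so is some row with index in $[b]$. Apply \eqref{cut} to the tiles between the two good ones. Writing $E_j=\|h_{Q_j}\|^2$, we obtain
\begin{equation}\label{barrier}
E_j\le e^{2t}\sd^2\qquad\text{if $j\in[bq]^2$ and $Q_j$ lies in that column or that row.}
\end{equation}

We show that a large value at the origin would propagate to one of these two strips. Splitting the patch at $\alpha_j$ into its projection and its residual gives, for $j\in[bq]^2$,
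\[
E_j\le2\mu a^2\sum_{i\in[q]^2}E_{j+i}+2\sd^2 .
\]
Let $\kappa=5a\sqrt\mu\le10\sqrt s/q$. By \eqref{small},
\[
2\mu a^2\sum_{i\in[q]^2}e^{-\kappa\|i\|_1}\le2\mu a^2(1+1/\kappa)^2=2(a\sqrt\mu+1/5)^2<1/2 .
\]
So whenever $E_j>4\sd^2$, there is $i\in[q]^2\setminus\{0\}$ with $E_{j+i}\ge e^{-\kappa\|i\|_1}E_j$.

Suppose that $\|R_0h\|^2>e^{50t}\sd^2$. Then $E_j>e^{49t}\sd^2$ for some $j\in[q]^2$. Start there and repeat the step $j\mapsto j+i$. Inside $[bq]^2$ the accumulated factor is at least $e^{-2\kappa bq}\ge e^{-40t}$. So the path continues until it leaves $[bq]^2$, and $E_j>e^{9t}\sd^2$ at all its points inside. Each coordinate increases by less than $q$ per step. Before leaving, the path has therefore visited all $b$ columns or all $b$ rows of tiles. This contradicts \eqref{barrier}, so $\cE_t(0)$ holds.
\end{proof}

\subsection{Exact recovery}
We prove that, with probability at least $1-N^{-10}$,
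\begin{equation}\label{growth}
F(z^*+h)-F(z^*)\ge\frac1{20}\sqrt{\frac p{N_p}}\,\|h\|_1\qquad\text{for all $h$ with }h_\Lambda=0 .
\end{equation}
This gives the first assertion of the theorem. Put
\[
\beta=N_p^{1/100},\qquad t_0=\lceil C_1\log^2(2Ms)\rceil,\qquad t_1=\lfloor(\log\beta)/25\rfloor .
\]
For large $C_0$, the hypotheses give $t_0\le t_1$ and make $\beta$, $\theta/t_0$ and $\theta\phi(t_1)/\log N$ larger than any prescribed absolute constant. They also give
\begin{equation}\label{beta}
\max\{n^2,\ M,\ |\cL_{t_1}|,\ 10t_1n,\ \log N\}\le\beta\le N .
\end{equation}
For $\log N$ we used that \eqref{rate} implies $\log N\le n^2\phi(\log N_p)$. In particular $s$, $\mu^{-1}$ and $2\rho^{-1}$ are at most $\beta$.

Let $\tau(l)$ be the least integer $t\in[t_0,t_1]$ for which $\cE_t(l)$ holds, with $\tau(l)=\infty$ if there is none. By Lemma~\ref{lem:local} and a union bound,
\begin{equation}\label{finite}
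\PP(\tau(l)<\infty\text{ for all }l)\ge1-N^{-11}.
\end{equation}
The event that $(k,l)$ is bad and $\tau(l)=t$ is contained in a decreasing event $\cB_t(k,l)$. For $t=t_0$ we take the event that $(k,l)$ is bad, and for $t>t_0$ the complement of $\cE_{t-1}(l)$. Since $M|\cL_t|\le e^{Ct}$ for $t\ge t_0$ and $\theta/t_0$ is large, \eqref{bad} and Lemma~\ref{lem:local} give
\begin{equation}\label{eta}
\eta:=\sum_{t=t_0}^{t_1}M|\cL_t|\,e^{25t}\max_{k,l}\PP(\cB_t(k,l))^{1/2}\le e^{-c\theta}.
\end{equation}

\medskip
\noindent\emph{Dual certificate.}
Suppose that $\tau(l)=t<\infty$. On the space $\{h:h_{\Lambda'}=0\}$, the patch $R_lh$ is a linear function, of norm at most $e^{25t}$, of the vector $(\bar h_{l'},\mu^{-1/2}P_{l'}\bar h_{l'})_{l'\in l+\cL_t}$. Extend this function by zero on the orthogonal complement of its domain. We obtain matrices $\Gamma_{l,l'}$, $l'\in l+\cL_t$, determined by $\Lambda'$ near $l$, such that
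\begin{equation}\label{Gamma}
R_lh=\sum_{l'}\Gamma_{l,l'}\bar h_{l'}\quad\text{if }h_{\Lambda'}=0,\qquad
\|\Gamma_{l,l'}x\|^2\le e^{50t}\big(\|x\|^2+\mu^{-1}\|P_{l'}x\|^2\big).
\end{equation}
Set $\Gamma_{l,l'}=0$ for all other $l'$, and also when $\tau(l)=\infty$.

For a good pair put $O_{k,l}=U_k(U_k^TP_lU_k)^{-1}U_k^TP_l$, so that $\Pi_kR_lh=-O_{k,l}(I-\Pi_k)R_lh$ when $h_{\Lambda'}=0$. For a bad pair put $O_{k,l}=0$.

Let $v_{k,l}=\sqrt{N_p}\,V_k^Te_l$. Then $\|v_{k,l}\|^2\le s$ and $N_p^{-1}\sum_{l\in\Omega_k}v_{k,l}v_{k,l}^T=I$. Define
\begin{align}
\zeta_{k,l}&=(I-\rho^{-1}P_l'')U_kv_{k,l},\notag\\
w_{k,l}&=\zeta_{k,l}-O_{k,l}^T\zeta_{k,l}+\mathbf 1_{\{k=k(l)\}}\sum_{(k',l')\text{ bad}}\Gamma_{l',l}^T\Pi_{k'}\zeta_{k',l'},\label{w}
\end{align}
and let $W_k=N_p^{-1/2}(w_{k,l})_{l\in\Omega_k}$.

If $h_\Lambda=0$, then $\langle U_kv_{k,l},R_lh\rangle=\langle\zeta_{k,l},R_lh\rangle$. Split $R_lh$ into $(I-\Pi_k)R_lh$ and $\Pi_kR_lh$. Rewrite the second part using $O_{k,l}$ for good pairs and \eqref{Gamma} for bad pairs. On the event \eqref{finite}, summing over all pairs gives
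\begin{equation}\label{identity}
\sum_k\langle U_kV_k^T,\cH_k(h)\rangle=\sum_k\langle W_k,(I-\Pi_k)\cH_k(h)\rangle\qquad\text{if }h_\Lambda=0 .
\end{equation}

We need two more local quantities. Let $\Psi_{k,l}$ be the matrix of the quadratic form $x\mapsto\min_{\xi}\|P_l(x+U_k\xi)\|^2$, so that $0\preceq\Psi_{k,l}\preceq I$. Let $\gamma_l=1+\sum_{l'}e^{25\tau(l')}$, where the sum is over the bad patches $l'$ with $\tau(l')<\infty$ and $l\in l'+\cL_{\tau(l')}$.

\begin{lem}\label{lem:cert}
With probability at least $1-N^{-11}$, the following hold for every $k$:
\begin{enumerate}
\item[(i)] $\|W_k\|\le1/4$ and $\fro{W_kV_k}\le\beta^{-9}$;
\item[(ii)] $N_p^{-1}\sum_{l\in\Omega_k}\langle Bv_{k,l},\Psi_{k,l}Bv_{k,l}\rangle\ge(\rho/4)\fro B^2$ whenever $U_k^TB=0$;
\item[(iii)] $\sum_{l\in\Omega_k}\gamma_l^2\le5N_p$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Means in (i).} The vectors $\zeta$ are centred and depend only on $\Lambda''$, whereas their coefficients in \eqref{w} depend only on $\Lambda'$. Hence $\EE w_{k,l}=0$ and $\EE W_kV_k=0$.

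Fix $k$ and a unit vector $x$. We pair each of the three terms of \eqref{w} with $x$, and bound its $L^2$ norm with respect to the samples and a uniform choice of $l\in\Omega_k$. First,
\begin{equation}\label{cov}
\frac1{N_p}\sum_{l\in\Omega_k}\EE\zeta_{k,l}\zeta_{k,l}^T=\frac{1-\rho}\rho\operatorname{diag}(\Pi_k)\preceq\theta^{-1}I,
\end{equation}
so the first term contributes at most $\theta^{-1/2}$. Secondly, $O_{k,l}x$ is independent of $\zeta_{k,l}$, its law does not depend on $l$, and
\[
\EE\|O_{k,l}x\|^2\le4\rho^{-2}\EE\|U_k^TP_lx\|^2\le4\rho^{-2}(\rho^2+\rho\mu)\le8 .
\]
By \eqref{cov}, the second term contributes at most $(8/\theta)^{1/2}$. By \eqref{Gamma}, the third term is bounded in modulus by
\[
\sum_{t=t_0}^{t_1}\ \sum_{(k',l'):\,l'\in l-\cL_t}\mathbf 1_{\cB_t(k',l')}\,e^{25t}\big(1+\mu^{-1}\|P_lx\|^2\big)^{1/2}\|\Pi_{k'}\zeta_{k',l'}\| .
\]
The last factor is independent of the others, and its second moment is at most $(\mu/\rho)\|v_{k',l'}\|^2\le s$. By the Harris inequality,
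\[
\EE\big[\mathbf 1_{\cB_t(k',l')}(1+\mu^{-1}\|P_lx\|^2)\big]\le(1+\theta)\,\PP(\cB_t(k',l')) .
\]
So Minkowski's inequality bounds the third contribution by $\eta\sqrt{s(1+\theta)}$. By \eqref{eta}, the three contributions add up to at most $1/5$. Thus $\EE W_kW_k^T\preceq I/25$.

\emph{Means in (ii) and (iii).} Let $U_k^Tx=0$. For a good pair,
\[
\langle x,\Psi_{k,l}x\rangle\ge\|P_lx\|^2-(2/\rho)\|U_k^TP_lx\|^2 .
\]
We have $\EE\|U_k^TP_lx\|^2\le\rho\mu\|x\|^2$. Goodness is an increasing event of probability at least $3/4$, so the Harris inequality gives
\[
\EE\langle x,\Psi_{k,l}x\rangle\ge(3\rho/4-2\mu)\|x\|^2\ge(\rho/2)\|x\|^2 .
\]
The left side of (ii) therefore has mean at least $(\rho/2)\fro B^2$. Minkowski's inequality also gives $\EE\gamma_l^2\le(1+\eta)^2\le4$.

\emph{Concentration.} By \eqref{beta} and \eqref{Gamma}, we always have $\|\zeta_{k,l}\|\le\beta^2$, $\|O_{k,l}\|\le\beta$ and $\|\Gamma_{l,l'}\|\le\beta^2$. Hence $\|w_{k,l}\|\le\beta^7$, and likewise $\gamma_l\le\beta^3$. Consider the entries of
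\[
w_{k,l}w_{k,l}^T,\qquad w_{k,l}v_{k,l}^T,\qquad v_{k,l}v_{k,l}^T\otimes\Psi_{k,l},\qquad\gamma_l^2 .
\]
Each is bounded by $\beta^{20}$ and is determined by the samples within distance $5t_1n\le\beta/2$ of $l$. Apply Hoeffding's inequality with dependence, with $\chi=9\beta^2$ and $N_p=\beta^{100}$. The average of one entry over $l\in\Omega_k$ is within $\beta^{-10}$ of its mean, except with probability $2\exp(-\beta^{38}/18)$. There are at most $4Kn^8\le4\beta^5N^2$ such averages, and $\log N\le\beta$. So all of them are this close with probability at least $1-N^{-11}$.

On this event $W_kW_k^T$ and $W_kV_k$ are within $n^2\beta^{-10}\le\beta^{-9}$ of their means in Frobenius norm. The matrix of the quadratic form in (ii) is within $n^4\beta^{-10}\le\rho/4$ of its mean. All three assertions follow.
\end{proof}

\noindent\emph{Verification of \eqref{growth}.}
Work on the events of \eqref{finite} and Lemma~\ref{lem:cert}, and let $h_\Lambda=0$. Write
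\[
Y_k=(I-\Pi_k)\cH_k(h)=B_kV_k^T+Z_k,\qquad B_k=Y_kV_k .
\]
For $l\in\Omega_k$ we have $R_lh=U_k\xi_l+N_p^{-1/2}B_kv_{k,l}+Z_ke_l$ for some $\xi_l$. Since $P_lR_lh=0$,
\[
N_p^{-1}\langle B_kv_{k,l},\Psi_{k,l}B_kv_{k,l}\rangle\le\|Z_ke_l\|^2 .
\]
Summing over $l$ and using (ii), we get
\begin{equation}\label{inj}
\fro{B_k}^2\le(4/\rho)\fro{Z_k}^2,\qquad\fro{Y_k}^2\le(5/\rho)\fro{Z_k}^2 .
\end{equation}
By (i), it follows that $|\langle W_k,Y_k\rangle|\le\frac14\|Z_k\|_*+\beta^{-9}\fro{B_k}\le\frac12\|Z_k\|_*$. The subgradient inequality for the nuclear norm and \eqref{identity} now give
\begin{equation}\label{gap}
F(z^*+h)-F(z^*)\ge\sum_k\big(\langle U_kV_k^T,\cH_k(h)\rangle+\|Z_k\|_*\big)\ge\frac12\sum_k\|Z_k\|_* .
\end{equation}

Next, use \eqref{good} at the good patches and $\cE_{\tau(l)}(l)$ at the bad ones. This gives
\[
n\|h\|_1=\frac1n\sum_l\|R_lh\|_1\le\sum_l\|R_lh\|\le\sum_l\gamma_ld_l(h).
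\]
Here $d_l(h)^2\le2\mu^{-1}\|\bar h_l\|^2$, and $\bar h_l$ is a column of $Y_{k(l)}$. By the Cauchy--Schwarz inequality in each group, (iii) and \eqref{inj},
\[
n\|h\|_1\le\sqrt{\frac{10N_p}\mu}\sum_k\fro{Y_k}\le10\sqrt{\frac{N_p}{\mu p}}\sum_k\|Z_k\|_* .
\]
Since $n\sqrt\mu\ge1$, this and \eqref{gap} prove \eqref{growth}.

\subsection{Noise case}
Assume \eqref{growth}, and let $z$ minimize \eqref{P1}. Write $z-z^*=h+g$ with $g=(z-z^*)_\Lambda$, so that $h_\Lambda=0$ and $\|g\|\le2\sqrt p\,N\delta$. Since $z^*$ is feasible,
\[
F(z^*+h)\le F(z)+F(g)\le F(z^*)+F(g).
\]
Each pixel occurs at most $Mn^2$ times in the matrices $\cH_k$, and $K\le MN^2/N_p$. Therefore
\[
F(g)\le n\sum_k\fro{\cH_k(g)}\le n\sqrt{KMn^2}\,\|g\|\le Mn^2NN_p^{-1/2}\|g\| .
\]
By \eqref{growth}, $\|h\|_1\le40Mn^2N^2\delta$. Also $\|g\|_1\le N\|g\|\le2N^2\delta$. Adding the two bounds completes the proof of Theorem~\ref{thm:upper}.\qed

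\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
We keep $\mu=s/n^2$. Call a function $f\ge0$ on $\ZZ^2$ \emph{spread} if $f(x)^2\le\mu\sum_{y\in P}f(y)^2$ for every $n\times n$ square $P$ and every $x\in P$. If $z^*$ is spread and each group consists of identical patches, then Assumption~\ref{ass}(b) holds. We first construct a spread bump that decays to $e^{-t}$ within few pixels.

\begin{lem}\label{lem:bump}
Let $s\in[2,n/2]\cup[2n,n^2]$. There is a spread function $f$ with $f(0)=1$ such that, for every $t\ge1$, the set $S_t=\{f>e^{-t}\}$ lies in $\{\|x\|_\infty\le8nt\}$ and has at most $C\phi(t)/\mu$ points.
\end{lem}
\begin{proof}
Put $s_0=(24e^5)^2$. In each case below, the bound on the radius of $S_t$ is immediate.

\emph{Case 1: $s\ge2n$.} Let $f(x)=e^{-\mu|x_1|/16}\mathbf 1_{\{x_2=0\}}$. We have $2\le2/\mu\le n$. If $x\in P$ and $x_2=0$, then $P$ contains at least $\lfloor2/\mu\rfloor\ge4/(3\mu)$ points of that row within distance $2/\mu$ of $x$. At each of them $f^2\ge e^{-1/4}f(x)^2\ge\frac34f(x)^2$. So $f$ is spread, and $|S_t|\le33t/\mu$.

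\emph{Case 2: $2\le s\le\min\{s_0,n/2\}$.} Let $f(x)=e^{-\|x\|_\infty/(3n)}$. On a patch, $f^2$ varies by a factor of at most $e^{2/3}<2$, so $f$ is spread. Also $|S_t|\le49n^2t^2\le C\phi(t)/\mu$.

\emph{Case 3: $s_0<s\le n/2$.} Here the bump is carried by thin diagonal bands. Let $b=\lceil e^5/\sqrt\mu\rceil\le n/12$ and $\ell=\lfloor n/4\rfloor$. Define $f(x)=g(|x_1|,|x_2|)$, where
\[
g(y)=e^{-(y_1+y_2)/b}\,\mathbf 1\{(y_1-y_2)\bmod\ell\in[b]\}.
\]
The map $x\mapsto(|x_1|,|x_2|)$ sends a patch $P$ onto a rectangle with at least $n/2$ points on each side. Let $y^0$ be its lower left corner, and let $y$ maximize $g$ on it. One of the points $y^0+(i,0)$, $i\in[\ell]$, lies in the support of $g$. Hence $g(y)>0$ and $\|y-y^0\|_1<\ell$. For each integer $j\in[b,2b)$ there are at least $b$ values $i\in[3b]$ for which $y+(i,j)$ lies in the support. These points are in the rectangle, because $\ell+3b\le n/2$, and $g\ge e^{-5}g(y)$ at each of them. So
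\[
\sum_Pf^2\ge b^2e^{-10}g(y)^2\ge g(y)^2/\mu,
\]
and $f$ is spread. Counting row by row in each quadrant gives
\[
|S_t|\le4(bt+1)\,b\,(bt/\ell+2)\le C(b^2t+b^3t^2/n)\le C\mu^{-1}(t+t^2/\sqrt s).\qedhere
\]
\end{proof}

Now put $t=\log N_p$. The hypothesis of the theorem implies that $p\le2c\mu\log N/\phi(t)$ or $p\le2c\mu$.

\medskip
\noindent\emph{The case $p\le2c\mu\log N/\phi(t)$.}
Let $L$ be the power of two in $[N_p^{1/8},2N_p^{1/8})$. Since $n^C\le N_p\le N$, we have
\[
L\ge20nt,\qquad2nL^2<\sqrt{N_p},\qquad(N/L)^2\ge N .
\]
With $f$ from Lemma~\ref{lem:bump}, define the $L$-periodic image
\[
z^*(x)=\max\Big\{\frac1{N_p},\ \max_{j\in\ZZ^2}f(x-Lj)\Big\}.
\]
A pointwise maximum of spread functions is spread, so $z^*$ is spread. It equals $1/N_p$ outside the disjoint sets $S_t+Lj$. Each residue class modulo $L$ contains $(N/L)^2$ positions, a multiple of $N_p$. Divide each class into groups. Then Assumption~\ref{ass} holds with $M=1$.

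For small $c$, each of the $(N/L)^2$ copies of $S_t$ misses $\Lambda$ with probability $(1-p)^{|S_t|}\ge e^{-2p|S_t|}\ge N^{-1/2}$, independently of the others. So some copy is missed with probability at least $1-e^{-\sqrt N}$. Let $z$ be obtained from $z^*$ by lowering its values on that copy to $1/N_p$. Then $z$ is feasible.

The patches that meet this copy meet no other copy, and their positions are distinct modulo $L$. Thus at most $L^2$ groups change, and in each of them one column is replaced by a constant column of norm $n/N_p$. If $x$ is the common column of such a group, its nuclear norm changes by at most
\[
\big(\sqrt{N_p-1}-\sqrt{N_p}\big)\|x\|+\frac n{N_p}\le-\frac{\|x\|}{2\sqrt{N_p}}+\frac n{N_p}.
\]
One of these groups has $\|x\|\ge f(0)=1$. Hence
\[
F(z)-F(z^*)\le-\frac1{2\sqrt{N_p}}+\frac{nL^2}{N_p}<0 .
\]

\medskip
\noindent\emph{The case $p\le2c\mu$.}
Let $\sigma$ be the largest power of two not exceeding $\max\{1,\sqrt s/2\}$, and let $z^*$ be the indicator of $\sigma\ZZ^2$. Divide each residue class modulo $\sigma$ into groups. The number $d_k$ of ones in a patch of group $k$ satisfies
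\[
1/\mu\le\lfloor n/\sigma\rfloor^2\le d_k\le\lceil n/\sigma\rceil^2\le64/\mu,
\]
so $z^*$ is spread. The zero filled image $z^*_\Lambda$ is feasible, and $\cH_k(z^*_\Lambda)$ has at most $d_k$ nonzero rows. Therefore
\[
\EE\|\cH_k(z^*_\Lambda)\|_*\le\sqrt{d_k}\sqrt{pd_kN_p}\le8\sqrt{p/\mu}\,\|\cH_k(z^*)\|_* .
\]
By Markov's inequality, $\PP(F(z^*_\Lambda)\ge F(z^*))\le8\sqrt{2c}$, which is at most $1/10$ for small $c$.\qed

\section{Conclusion and future works}\label{sec:end}
Overlap allows the sum of nuclear norms to restore arbitrarily large images exactly, at a fixed patch size and a fixed sampling rate, even though many patches contain no data. The price is paid in the size of the groups. In the worst case it is $\exp(\Theta(\sqrt{\log N}))$ for $2\le s\le n/2$, and a power of $N$ for $s\ge2n$, where a bump can live on a single row of pixels.

Several questions remain. The term $\log^2(2Ms)$ in \eqref{rate} has no counterpart in the lower bound, and we do not know whether it is needed. Our lower bound does not cover $1\le s<2$ or the transition range $n/2<s<2n$. Finally, the groups here are fixed in advance, as in \cite{CCLY}, and the group of a patch inside a hole carries information about that patch. It would be interesting to know how much of the result survives when the groups must be estimated from the samples.

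\end{document}
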